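# SIGMA-CYCLIC MONOTONICITY AND MONOTONE TRANSPORT OF INFINITE MEASURES WITH COMPACT SINGULAR SETS

Claude

*Autonomous unpublished manuscript*

Cyclically monotone couplings are classified for two measures on a separable Hilbert space whose masses are infinite only near compact null sets $A$ and $B$, which may act as reservoirs. The restrictions to $A$ of the convex potentials are exactly the functions having at each point a subgradient in $B$. If both measures vanish on Lipschitz hypersurfaces, each such function determines one coupling.

In $\mathbb R^d$, for positive densities that are non-integrable in every small cone at every singular point, this yields a necessary and sufficient condition for the gradient of a convex function to carry one measure to the other. The condition involves only $A$ and $B$. For $m$ and $n$ singular points in generic position it reads $1/d\le m/n\le d$.

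If $A$ is one point, the first measure vanishes on Lipschitz hypersurfaces and the second is merely $\sigma$-finite, then at most one coupling is carried by a $\sigma$-cyclically monotone operator defined at that point. An example in $\mathbb R^2$ shows that cyclic monotonicity does not suffice.

## 1. Introduction and prerequisites

In [9], McCann removed the moment assumptions from Brenier's theorem [2]. He showed that if a probability measure on $\mathbb R^d$ vanishes on sets of dimension $d-1$, then exactly one gradient of a convex function carries it to any given probability measure. His proof replaces optimality by cyclic monotonicity, which also makes sense for infinite measures. For these, however, existence and uniqueness may both fail. Two couplings can now differ along infinite chains, which finite cycles do not control. An inequality for convergent infinite chains, called $\sigma$-cyclic monotonicity, was proposed by Daniilidis [4] for another purpose: to recognise from its subdifferential that a convex function is continuous on its domain.

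The closest extension of McCann's theorem is due to Reber, Sabourin, Segers and de Valk [10], following [13]. They consider two measures on $\mathbb R^d$ that are finite away from the origin, and allow the origin to absorb or supply mass. They prove that a cyclically monotone coupling exists, and that it is unique if one measure is infinite and the first satisfies a dimension condition. They also give conditions under which it is induced by a map.

In this article the mass may accumulate on arbitrary compact sets $A$ and $B$ of a separable Hilbert space, provided these sets carry no mass themselves. Call a measure *regular* if it vanishes on Lipschitz hypersurfaces. We obtain three results.

* For a regular first measure with one singular point and an arbitrary $\sigma$-finite second measure, uniqueness holds among $\sigma$-cyclically monotone operators defined at that point (Theorem 3). It fails among cyclically monotone ones.
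* If the measures are finite away from $A$ and $B$, and these sets act as reservoirs, we determine all possible restrictions to $A$ of the convex potentials. For regular measures, each restriction corresponds to exactly one coupling (Theorem 8).
* In $\mathbb R^d$, for such measures with positive densities and infinite mass in every small cone at every singular point, we determine all gradients of convex functions carrying one measure to the other, without reservoirs (Theorem 11 and Corollary 12). Their existence and their parameter set depend only on $A$ and $B$.

Several devices are borrowed. Stationary chains were applied to cyclic monotonicity by Beiglböck [1]. The comparison of level sets goes back to Aleksandrov and is used in [9]. Boundary reservoirs were introduced by Figalli and Gigli [6], and prices on the boundary appear in [8]. The auxiliary point in our existence proof comes from Caffarelli and McCann [3].

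We now fix the notation. The letter $H$ denotes a separable real Hilbert space, and measures are nonnegative and Borel. Operators $T:H\to2^H$ are identified with their graphs. The functions $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, with conjugates $f^*,g^*$. We write $\nabla f(x)$ for the element of $\partial f(x)$ when this set is a singleton. A measure is *concentrated* on a set if that set contains a Borel set with null complement. A *Lipschitz hypersurface* is a set $\{z+\theta(z)e:z\perp e\}$, with $e\ne0$ and $\theta$ Lipschitz.

We shall use the following facts.

**(R)** A nonempty operator is cyclically monotone if, and only if, it is contained in some $\partial f$ [12].

**(Z)** The points at which a monotone operator has more than one value are covered by countably many Lipschitz hypersurfaces [15]. By disintegration, two measures concentrated on one monotone operator, with the same regular $\sigma$-finite first marginal, are therefore equal and are induced by a map.

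**(K)** Let two compact metric spaces carry measures of equal finite mass, and let $s$ be continuous on their product. Then there are a coupling and continuous functions $U,V$ such that $U(x)+V(y)\ge s(x,y)$ everywhere, with equality on the support of the coupling [14, Theorem 5.10].

## 2. Main results

We first recall the notion introduced in [4].

**Definition 1.** An operator $T$ is *$\sigma$-cyclically monotone* if every sequence $(x_i,y_i)_{i\ge0}$ in $T$ with $x_i\to x_0$ satisfies
$$\limsup_{n\to\infty}\sum_{i=0}^n\langle y_i,x_{i+1}-x_i\rangle\le0.\tag{1}$$

Such an operator is cyclically monotone. If $T\subset\partial f$ and the restriction of $f$ to $\operatorname{dom}T$ is continuous, then (1) holds, since the sum is at most $f(x_{n+1})-f(x_0)$; see [4, Proposition 4].

**Definition 2.** Let $A\subset H$ be nonempty and compact. A measure $\mu$ belongs to $\mathcal M(A)$ if $\mu(A)=0$, if $\mu$ is finite outside every neighbourhood of $A$, and if $\mu$ is infinite on every neighbourhood of every point of $A$. We call $A$ its *singular set*. A *coupling* of two measures is a measure on $H\times H$ having them as marginals.

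For instance, infinite Lévy measures belong to $\mathcal M(\{0\})$.

To compare two functions $f$ and $g$, we set
$$h=f-g\ \text{ on }\operatorname{dom}f\cup\operatorname{dom}g,\qquad k=g^*-f^*\ \text{ on }\operatorname{dom}f^*\cup\operatorname{dom}g^*,$$
allowing infinite values. Fenchel's inequality gives
$$h(x)\le k(y)\ \text{ on }\partial f,\qquad h(x)\ge k(y)\ \text{ on }\partial g.\tag{2}$$
In either case, equality holds exactly when $(x,y)\in\partial f\cap\partial g$.

**Theorem 3.** *Let $\mu\in\mathcal M(\{a\})$ be regular and let $\nu$ be any $\sigma$-finite measure on $H$. Let $\pi,\pi'$ be couplings of $\mu$ and $\nu$, concentrated respectively on $\sigma$-cyclically monotone operators $T,T'$ with $a\in\operatorname{dom}T\cap\operatorname{dom}T'$. Then $\pi=\pi'$.*

**Proof:** By (R), choose $f,g$ with $T\subset\partial f$ and $T'\subset\partial g$. Since the marginals are $\sigma$-finite, both couplings can be disintegrated over either marginal. Give $x_0$ the law $\mu$, and use the conditional laws to generate successively $y_0,x_1,y_1,\dots$ and $y_{-1},x_{-1},\dots$, so that $(x_n,y_n)$ has law $\pi$ and $(x_{n+1},y_n)$ has law $\pi'$. This stationary Markov chain defines a $\sigma$-finite shift-invariant measure $\mathbf P$ on $(H\times H)^{\mathbb Z}$.

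After discarding a null set of paths, we have
$$(x_n,y_n)\in T,\qquad(x_{n+1},y_n)\in T'\qquad(n\in\mathbb Z).$$
By (2), $h(x_n)\le k(y_n)\le h(x_{n+1})$, and these numbers are finite. We shall show that almost every path satisfies
$$\langle z^*-y_0,z-x_1\rangle\ge0\quad\text{for all }(z,z^*)\in T.\tag{3}$$
If $h(x_n)$ is constant, then $(x_1,y_0)\in\partial f$ by (2), and (3) follows.

For rational $q$, let $W_q$ be the set of paths with $h(x_{-1})<q\le h(x_0)$. Its shifts are pairwise disjoint. Shift invariance therefore gives, for every $\varepsilon>0$,
$$\sum_{n\in\mathbb Z}\mathbf P\big(W_q\cap\{\|x_n-a\|>\varepsilon\}\big)\le\mu\{\|x-a\|>\varepsilon\}<\infty.$$
Every path on which $h(x_n)$ is not constant lies in a shift of some $W_q$. Hence almost every such path satisfies $x_n\to a$ as $n\to\pm\infty$.

Fix such a path, and choose $p\in T(a)$ and $p'\in T'(a)$. Put
$$S_n=\sum_{i=0}^n\langle y_i,x_{i+1}-x_i\rangle,\qquad R_m=\sum_{i=-m}^{-1}\langle y_i,x_{i+1}-x_i\rangle,$$
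and let $S=\limsup S_n$ and $R=\liminf R_m$. Since $T'\subset\partial g$,
$$S_n\ge g(x_{n+1})-g(x_0)\ge g(a)+\langle p',x_{n+1}-a\rangle-g(x_0),$$
so $S>-\infty$.

Let $(z,z^*)\in T$. Apply (1) for $T$ to the sequence $a,x_{-m},\dots,x_0,z,x_1,x_2,\dots$, with values $p,y_{-m},\dots,y_0,z^*,y_1,y_2,\dots$. This gives
$$\langle p,x_{-m}-a\rangle+R_m+S\le\langle z^*-y_0,z-x_1\rangle.\tag{4}$$
In particular $S$ is finite and $R<+\infty$. Now apply (1) for $T'$ to $a,x_{n+1},x_n,x_{n-1},\dots$, with values $p',y_n,y_{n-1},y_{n-2},\dots$. We obtain
$$\langle p',x_{n+1}-a\rangle\le S_n+R.$$
Thus $R$ is finite and $S+R\ge0$. Letting $m\to\infty$ in (4) proves (3).

Since $(x_1,y_0)$ has law $\pi'$, this measure is concentrated on the set $T''$ of points of $T'$ that are monotonically related to all of $T$. The operator $T\cup T''$ is monotone and carries both couplings. The conclusion follows from (Z). □

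Cyclic monotonicity does not suffice in Theorem 3, even if one of the two operators is $\sigma$-cyclically monotone.

**Example.** In $\mathbb R^2$, put $x_n=(1,n)/(1+n^2)$ for $n\in\mathbb Z$. These points lie in order on a circle of diameter $1$ and tend to $0$ as $n\to\pm\infty$. Set
$$\delta_n=\|x_{n+1}-x_n\|^2,\qquad c_n=\sum_{j\ge n}\delta_j.$$
Each chord has length at most $1$ and their total length is less than $4$, so $0<c_n<4$. The affine function
$$\ell_n(\xi,\eta)=-1+(1-n-n^2)\xi+(2n+1)\eta$$
satisfies $\ell_n(0)=-1$ and
$$\ell_n(x_j)=-\frac{(j-n)(j-n-1)}{1+j^2}.$$
We may thus choose $M_n\ge5$ with $M_n\ell_n(x_j)\le-5$ for all $j\notin\{n,n+1\}$. Define
$$p_n(x)=M_n\ell_n(x)+\langle x_n,x\rangle-\tfrac12\|x_n\|^2,\qquad y_n=\nabla p_n,$$
$$f=\max\{0,\sup_np_n\},\qquad g=\max\{0,\sup_n(p_n+c_n)\}.$$
Both functions vanish at $0$, so $0\in\partial f(0)\cap\partial g(0)$. Moreover,
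$$p_j(x_j)=\tfrac12\|x_j\|^2,\qquad p_{j-1}(x_j)=\tfrac12\|x_j\|^2-\tfrac12\delta_{j-1},$$
while $p_n(x_j)+c_n<0$ for all other $n$. At $x_j$, the strictly largest term defining $f$ is therefore $p_j$. This also shows that the $y_j$ are distinct. Since $c_{j-1}=c_j+\delta_{j-1}$, the strictly largest term defining $g$ is $p_{j-1}+c_{j-1}$.

As $|n|\to\infty$, we have $p_n\to-\infty$ locally uniformly on $\{\xi>0\}$. Hence there are disjoint closed discs $D_j\subset\{\xi>0\}$, centred at $x_j$, on which $\nabla f=y_j$ and $\nabla g=y_{j-1}$. Choose their radii $r_j$ so that $r_j(1+\|y_j\|)\to0$. Let $\mu$ be the sum of the uniform probability measures on these discs.

Then $\mu\in\mathcal M(\{0\})$ is absolutely continuous. The maps $\nabla f$ and $\nabla g$ differ $\mu$-almost everywhere, yet both carry $\mu$ to the counting measure on $\{y_j\}$. Finally, $f$ is continuous on $\{0\}\cup\bigcup_jD_j$, so the restriction of $\partial f$ to this set is $\sigma$-cyclically monotone.

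For larger singular sets, the values of $f$ on $A$ must be taken into account. We use the following comparison of level sets.

**Lemma 4.** *Let $\pi,\pi'$ be concentrated on $\partial f,\partial g$ respectively. Suppose that, for every $t>0$, the sets $E_t=\{h>t\}$ and $F_t=\{k>t\}$ satisfy*
$$\pi(E_t\times H)=\pi'(E_t\times H)<\infty,\qquad\pi(H\times F_t)=\pi'(H\times F_t).\tag{5}$$
*Then $\partial f\cap\partial g$ contains $\pi$-almost every point with $k(y)>0$ and $\pi'$-almost every point with $h(x)>0$. If the hypothesis also holds after exchanging $(f,\pi)$ and $(g,\pi')$, then both measures are concentrated on $\partial f\cap\partial g$.*

**Proof:** By (2) and (5),
$$\pi(E_t\times H)\le\pi(H\times F_t)=\pi'(H\times F_t)\le\pi'(E_t\times H).$$
The extreme terms are equal and finite. Hence
$$\pi\{h(x)\le t<k(y)\}=0=\pi'\{k(y)\le t<h(x)\}.$$
Taking all rational $t>0$ proves the first assertion.

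The exchange replaces $h,k$ by $-h,-k$. It thus shows that $\pi$-almost every point with $h(x)<0$ also belongs to $\partial g$. But a point of $\partial f\setminus\partial g$ has $h(x)<k(y)$, so it satisfies $h(x)<0$ or $k(y)>0$. The argument for $\pi'$ is symmetric. □

This applies at once to the class of functions considered in [4].

**Proposition 5.** *Let $\mu\in\mathcal M(A)$ be regular and let $\nu$ be any measure. Suppose that $f,g$ are continuous on their domains, and are finite and equal on $A$. If couplings $\pi,\pi'$ of $\mu$ and $\nu$ are concentrated on $\partial f,\partial g$ respectively, then $\pi=\pi'$.*

**Proof:** The measure $\mu$ is concentrated on $D=\operatorname{dom}f\cap\operatorname{dom}g$. For $t>0$, the set $\{x\in D:|h(x)|>t\}$ misses a neighbourhood of $A$, so it has finite measure. Apply Lemma 4 and (Z). □

From now on, $\mu\in\mathcal M(A)$ and $\nu\in\mathcal M(B)$. In this setting no continuity assumption is needed, and we can say exactly which values on $A$ occur.

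**Definition 6.** A *relaxed coupling* of $\mu$ and $\nu$ is a measure $\pi$ with $\pi(A\times B)=0$, whose first marginal agrees with $\mu$ outside $A$ and whose second marginal agrees with $\nu$ outside $B$. It is *cyclically monotone* if it is concentrated on some $\partial f$. We then call $f$ a *potential*.

For $\varphi:A\to\mathbb R$, put
$$C_\varphi=\{(a,b)\in A\times B:\ \varphi(a')\ge\varphi(a)+\langle b,a'-a\rangle\text{ for all }a'\in A\}.$$
We denote by $\Phi(A,B)$ the set of those $\varphi$ for which $C_\varphi(a)\ne\emptyset$ at every $a\in A$.

For $A=B=\{0\}$, relaxed couplings are the zero-couplings of [10]. The members of $\Phi(A,B)$ are Lipschitz, since $B$ is bounded. For finite $A$ and $B$, the set $\Phi(A,B)$ modulo constants is the tropical polytope [5] generated, in the max-plus convention, by the vectors $(\langle a,b\rangle)_{a\in A}$, $b\in B$.

**Lemma 7.** *Let $f$ be a potential and $\varphi=f|_A$. Then $\varphi\in\Phi(A,B)$, $C_\varphi=\partial f\cap(A\times B)$, and*
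$$f^*(b)=\max_{a\in A}\{\langle a,b\rangle-\varphi(a)\}\qquad(b\in B).\tag{6}$$

**Proof:** Let $\pi$ be a relaxed coupling concentrated on $\partial f$, let $a\in A$, and let $\varepsilon>0$. The set $\{\|x-a\|\le\varepsilon\}$ has infinite $\pi$-measure, whereas $\{\operatorname{dist}(y,B)>\varepsilon\}$ has finite $\pi$-measure. So some $(x,y)\in\partial f$ satisfies $\|x-a\|\le\varepsilon$ and $\operatorname{dist}(y,B)\le\varepsilon$. Since $B$ is compact and $\partial f$ is closed, $\partial f(a)$ meets $B$. Thus $\varphi\in\Phi(A,B)$.

By symmetry, each $b\in B$ belongs to $\partial f(a)$ for some $a\in A$. This gives (6), and (6) gives the description of $C_\varphi$. □

We can now state the classification.

**Theorem 8.** *Let $\mu\in\mathcal M(A)$ and $\nu\in\mathcal M(B)$.*

(i) *The restrictions to $A$ of the potentials are exactly the members of $\Phi(A,B)$.*

(ii) *If two potentials $f,g$ agree on $A$, then every relaxed coupling concentrated on $\partial f$ is concentrated on $\partial g$.*

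(iii) *Suppose that $\mu$ is regular, and that either $\nu$ is regular or $A$ is a singleton. Then for each $\varphi\in\Phi(A,B)$, exactly one relaxed coupling has a potential extending $\varphi$.*

**Proof:** (i) One inclusion is Lemma 7. Conversely, let $\varphi\in\Phi(A,B)$, and define the Lipschitz convex functions
$$\beta(y)=\max_{a\in A}\{\langle a,y\rangle-\varphi(a)\},\qquad\alpha(x)=\max_{b\in B}\{\langle x,b\rangle-\beta(b)\}.$$
We have $\alpha\le\varphi$ on $A$, and equality follows by taking $b\in C_\varphi(a)$. Choose Borel selections $\mathbf a(y)\in A$ and $\mathbf b(x)\in B$ of the maximisers.

We first solve a finite problem. Take increasing nonempty compact sets $K_n\subset H\setminus A$ and $L_n\subset H\setminus B$ whose unions carry $\mu$ and $\nu$. Add an isolated point $*$ to each, and consider the measures
$$\mu|_{K_n}+(\nu(L_n)+1)\delta_*,\qquad\nu|_{L_n}+(\mu(K_n)+1)\delta_*.$$
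Apply (K) with $s(x,y)=\langle x,y\rangle-\alpha(x)-\beta(y)$ on $K_n\times L_n$, and with $s=0$ when either argument is $*$. The resulting coupling gives mass at least $1$ to $(*,*)$. We may therefore normalise the dual functions by $U(*)=V(*)=0$, and then $U,V\ge0$. Set
$$f_n(x)=\max\Big\{\alpha(x),\ \max_{y\in L_n}\big(\langle x,y\rangle-\beta(y)-V(y)\big)\Big\}.$$
The definition of $\beta$ and the dual inequality give
$$f_n=\varphi\ \text{ on }A,\qquad f_n\le\alpha+U\ \text{ on }K_n.$$
Since also $f_n\ge\alpha$, we have $C_\varphi\subset\partial f_n$. Consider the points of the support of the coupling other than $(*,*)$.

* At $(x,y)\in K_n\times L_n$, the affine function indexed by $y$ takes the value $\alpha(x)+U(x)$ at $x$. Hence $y\in\partial f_n(x)$.
* At $(x,*)$ we have $U(x)=0$, so $f_n(x)=\alpha(x)$ and $\mathbf b(x)\in\partial f_n(x)$.
* At $(*,y)$ we have $V(y)=0$, so the affine function indexed by $y$ takes the value $\varphi(\mathbf a(y))$ at $\mathbf a(y)$. Hence $y\in\partial f_n(\mathbf a(y))$.

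Discard $(*,*)$, move $(x,*)$ to $(x,\mathbf b(x))$, and move $(*,y)$ to $(\mathbf a(y),y)$. We obtain a measure $\pi_n$ concentrated on $\partial f_n$. Its marginals outside $A$ and $B$ are $\mu|_{K_n}$ and $\nu|_{L_n}$.

Next we pass to the limit in the measures. Choose a continuous nondecreasing $\omega:[0,\infty)\to[0,1]$, vanishing only at $0$, such that $\omega(\operatorname{dist}(\cdot,A))\in L^1(\mu)$ and $\omega(\operatorname{dist}(\cdot,B))\in L^1(\nu)$. Put
$$w(x,y)=\omega(\operatorname{dist}(x,A))+\omega(\operatorname{dist}(y,B)).$$
The measures $w\pi_n$ have uniformly bounded mass.

They are also tight. Indeed, $\mu$ is finite on $\{\operatorname{dist}(x,A)>1\}$ and on each shell $\{1/(j+1)<\operatorname{dist}(x,A)\le1/j\}$. Adjoining to $A$ a sufficiently large compact subset of each of these sets gives a compact $K\supset A$ with $\mu(H\setminus K)<\varepsilon$. Choose $L\supset B$ similarly. Then $w\pi_n$ has mass at most $4\varepsilon$ outside $K\times L$.

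Along a subsequence, $w\pi_n$ thus converges weakly to a measure $\lambda$. Let $\pi=w^{-1}\lambda$ on $\{w>0\}$, and let $\pi(A\times B)=0$. If $\chi$ is bounded, continuous and zero near $A$, then $\chi(x)/w(x,y)$, extended by zero, is bounded and continuous. Therefore
$$\int\chi(x)\,d\pi=\lim_n\int_{K_n}\chi\,d\mu=\int\chi\,d\mu.$$
The second marginal is treated in the same way, so $\pi$ is a relaxed coupling.

It remains to find its potential. Closed subsets of a separable metric space are sequentially compact for Kuratowski convergence [7, §29]. We may thus assume that
$$G_n=\{(x,y,f_n(x)):(x,y)\in\partial f_n\}$$
converges to a set $G$. This means that each point of $G$ is the limit of a sequence of points of $G_n$, and that every cluster point of such a sequence belongs to $G$. Any two triples $(x,y,r),(x',y',r')\in G$ consequently satisfy $r'\ge r+\langle y,x'-x\rangle$. Define
$$f(z)=\sup\{r+\langle y,z-x\rangle:(x,y,r)\in G\}.$$
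Then $f(x)=r$ and $y\in\partial f(x)$ whenever $(x,y,r)\in G$. As $G$ contains $(a,b,\varphi(a))$ for all $(a,b)\in C_\varphi$, the function $f$ is proper and extends $\varphi$.

Every $(x,y)\in\operatorname{supp}\lambda$ is a limit of points $(x_n,y_n)\in\partial f_n$. For a fixed $a\in A$,
$$\alpha(x_n)\le f_n(x_n)\le\varphi(a)+\langle y_n,x_n-a\rangle.$$
So $f_n(x_n)$ has a cluster point $r$, and $(x,y,r)\in G$. Thus $\pi$ is concentrated on $\partial f$.

(ii) Let $\pi,\pi'$ be relaxed couplings concentrated on $\partial f,\partial g$. By Lemma 4, it suffices to prove the following claim.

**Claim.** *If $f\le g$ on $A$, then (5) holds for every $t>0$.*

We have $h\le0$ on $A$, and $k\le0$ on $B$ by (6). Hence $E_t$ misses $A$ and $F_t$ misses $B$, which gives the two equalities in (5).

For finiteness, choose $\rho>\max_{b\in B}\|b\|$. Let $(x,y)\in\partial f$ with $\|y\|\le\rho$, and let $a\in A$ be nearest to $x$. Then $f(x)\le f(a)+\rho\|x-a\|$. Since $\partial g(a)$ meets $B$, we also have $g(x)\ge g(a)-\rho\|x-a\|$. Thus $h(x)\le2\rho\operatorname{dist}(x,A)$, and
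$$\pi(E_t\times H)\le\mu\{\operatorname{dist}(x,A)>t/(2\rho)\}+\nu\{\|y\|>\rho\}<\infty.$$
This proves the claim.

(iii) Existence is (i). By (ii), two such relaxed couplings are concentrated on the same $\partial f$. By (Z), they agree on $(H\setminus A)\times H$. If $\nu$ is regular, they likewise agree on $H\times(H\setminus B)$, hence everywhere. If $A=\{a\}$, the remaining part is determined by
$$\pi(\{a\}\times F)=\nu(F)-\pi((H\setminus A)\times F)$$
for Borel sets $F\subset H\setminus B$ of finite $\nu$-measure. □

**Corollary 9.** *Let $\mu,\nu$ satisfy the assumptions of Theorem 8(iii).*

(a) *If $A-A$ is orthogonal to $B-B$, there is exactly one cyclically monotone relaxed coupling.*

(b) *Suppose that $H=\mathbb R^d$ and $\operatorname{supp}\mu=\mathbb R^d$. Then all potentials are finite, and any two satisfy*
$$\sup_{\mathbb R^d}(f-g)=\max_A(f-g).$$
*The cyclically monotone relaxed couplings are in bijection with $\Phi(A,B)$ modulo constants, and the condition in* (a) *is also necessary for uniqueness.*

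**Proof:** If $A-A\perp B-B$, then $\langle b,a'-a\rangle$ does not depend on $b\in B$. Fix $b_0\in B$. Every $\varphi\in\Phi(A,B)$ then equals $\langle\cdot,b_0\rangle$ up to a constant, which proves (a). Conversely, all the functions $\langle\cdot,b\rangle|_A$ with $b\in B$ belong to $\Phi(A,B)$. They differ by constants only if $A-A\perp B-B$.

Under the assumptions of (b), a potential has a dense convex domain, so it is finite and locally Lipschitz, as in [4, Proposition 6]. Suppose that $\partial f(x)$ meets $\partial g(x)$ on a dense subset of an open set $O$. At a point of $O$ where both functions are differentiable, nearby common subgradients converge to both gradients. Thus $\nabla f=\nabla g$ almost everywhere in $O$, and $f-g$ is locally constant there.

Taking $O=\mathbb R^d$ shows that a relaxed coupling determines its potential up to a constant. With Theorem 8 this gives the bijection, and hence the necessity of orthogonality.

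Finally, normalise $\max_Ah=0$. By the Claim and Lemma 4, the preceding observation applies to $O=\{h>0\}$. Each set $\{h=t\}$ with $t>0$ is therefore both open and closed. It misses $A$, so it is empty. □

For $A=B=\{0\}$, part (a) recovers the existence and uniqueness theorem of [10] for two infinite measures, and extends it to Hilbert spaces.

We now dispense with the reservoirs. Let $H=\mathbb R^d$. A *Brenier map* is a map $\nabla f$, defined $\mu$-almost everywhere, that carries $\mu$ to $\nu$. Maps equal $\mu$-almost everywhere are identified. We call $\mu\in\mathcal M(A)$ *thick* if it gives infinite mass to each truncated cone
$$Q(a,e,r)=\{a+te':\ 0<t<r,\ \|e'\|=1,\ \|e'-e\|<r\},$$
where $a\in A$, $\|e\|=1$ and $r>0$. For example, if $A$ is any nonempty compact Lebesgue null set and $s\ge d$, the density $e^{-\|x\|^2}\operatorname{dist}(x,A)^{-s}$ defines a thick member of $\mathcal M(A)$.

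**Lemma 10.** *If $\mu$ is thick and $f$ is a potential with $f|_A=\varphi$, then $\partial f(a)=\operatorname{conv}C_\varphi(a)$ for every $a\in A$.*

**Proof:** Since $\mu$ is concentrated on $\operatorname{dom}f$, thickness prevents this domain from lying in a half-space with $a$ on its boundary. Hence $a\in\operatorname{int}\operatorname{dom}f$, and $\partial f$ is bounded near $a$.

Let $p$ be a point of $\partial f(a)$ exposed by the unit vector $e$. Suppose that $t_j\searrow0$, $e_j\to e$ and $y_j\in\partial f(a+t_je_j)$. Every cluster point $y$ of $(y_j)$ belongs to $\partial f(a)$, and monotonicity gives $\langle y-p,e\rangle\ge0$. Hence $y=p$. Thus every neighbourhood $N$ of $p$ contains $\partial f(Q(a,e,r))$ for some $r>0$.

If $p\notin B$, choose $N$ at positive distance from $B$. The relaxed coupling then gives $\mu(Q(a,e,r))\le\nu(N)<\infty$, a contradiction. So all exposed points of $\partial f(a)$ lie in the compact set $\partial f(a)\cap B=C_\varphi(a)$. A compact convex set is the closed convex hull of its exposed points [11, Section 18], and the result follows. □

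**Theorem 11.** *Let $\mu\in\mathcal M(A)$ and $\nu\in\mathcal M(B)$ be regular thick measures on $\mathbb R^d$, with $\operatorname{supp}\mu=\mathbb R^d$. Then $\nabla f\mapsto f|_A$ is a bijection from the Brenier maps onto the set, taken modulo constants, of those $\varphi\in\Phi(A,B)$ for which*
$$\nu\Big(\bigcup_{a\in A}\operatorname{conv}C_\varphi(a)\Big)=0=\mu\Big(\bigcup_{b\in B}\operatorname{conv}C_\varphi^{-1}(b)\Big).\tag{7}$$
*If both measures are equivalent to Lebesgue measure, this set depends only on $A$ and $B$.*

**Proof:** Let $\pi$ and $f$ correspond to $\varphi$ as in Corollary 9(b). Apply Lemma 10 to $f$, and to $f^*$ with the two measures exchanged. It shows that the unions in (7) are the compact sets $\partial f(A)$ and $\partial f^*(B)$.

By (Z), $\partial f^*(y)$ is a singleton for $\nu$-almost every $y$. Hence
$$\pi(A\times\mathbb R^d)=\nu\{y:\nabla f^*(y)\in A\}=\nu(\partial f(A)).$$
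Similarly, $\pi(\mathbb R^d\times B)=\mu(\partial f^*(B))$. So (7) holds exactly when $\pi$ is a coupling. By (Z), the cyclically monotone couplings are precisely those induced by Brenier maps. Corollary 9(b) completes the proof. □

We give two illustrations, for thick measures equivalent to Lebesgue measure. If $B=\nabla u(A)$ for a differentiable strictly convex $u:\mathbb R^d\to\mathbb R$, then $C_{u|_A}$ is the graph of a bijection from $A$ onto $B$, and (7) holds. In particular, a Brenier map exists whenever $A=B$, however differently the densities blow up.

On the other hand, no Brenier map exists in the plane if $A$ is a segment and $B$ is a circle. Indeed, if $e$ is the direction of $A$, membership of $b\in B$ in $C_\varphi(a)$ depends only on $\langle b,e\rangle$. The first union in (7) therefore contains every chord orthogonal to $e$, and so is the whole disc.

For finite singular sets the criterion reduces to counting. We say that finite sets $A,B\subset\mathbb R^d$ are in *generic position* if no hyperplane contains $d+1$ points of $A$ or $d+1$ points of $B$, and if
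$$\sum_{i=1}^l\langle b_i,a_{i+1}-a_i\rangle\ne0\qquad(a_{l+1}=a_1)\tag{8}$$
whenever $l\ge2$, the $a_i\in A$ are distinct and the $b_i\in B$ are distinct. Almost every configuration has this property.

**Corollary 12.** *Let $A,B\subset\mathbb R^d$ be in generic position, with $m$ and $n$ points. Let $\mu\in\mathcal M(A)$ and $\nu\in\mathcal M(B)$ be thick and equivalent to Lebesgue measure. Then a Brenier map exists if, and only if,*
$$\frac1d\le\frac mn\le d.$$
*In that case the Brenier maps are parametrised by a subset of $\mathbb R^{\min(m,n)-1}$ with nonempty interior. In particular, the map is unique exactly when $\min(m,n)=1$.*

**Proof:** By generic position, (7) says that every $C_\varphi(a)$ and every $C_\varphi^{-1}(b)$ has at most $d$ points. These sets cover $B$ and $A$ respectively. Hence $n\le dm$ and $m\le dn$.

For the converse, we may assume $m\le n\le dm$, since $\nabla f\mapsto\nabla f^*$ exchanges the Brenier maps in the two directions. Among the surjections $\tau:B\to A$ whose fibres have at most $d$ points, choose one maximising $\sum_b\langle\tau(b),b\rangle$.

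Take distinct $a_1,\dots,a_l$ and $b_i\in\tau^{-1}(a_i)$. Reassigning $b_i$ to $a_{i+1}$ preserves the sizes of the fibres. So the sum in (8) is nonpositive, and therefore negative. For small $\varepsilon>0$, the weights
$$\kappa(a,a')=\varepsilon+\max_{b\in\tau^{-1}(a)}\langle b,a'-a\rangle\qquad(a\ne a')$$
thus have negative sum along every cycle in $A$.

Let $\varphi(a)$ be the largest weight of a path ending at $a$, the empty path having weight $0$. Then $\varphi(a')\ge\varphi(a)+\kappa(a,a')$, so
$$\varphi(a')>\varphi(\tau(b))+\langle b,a'-\tau(b)\rangle\qquad(b\in B,\ a'\ne\tau(b)).$$
It follows that $C_\varphi=\{(\tau(b),b):b\in B\}$. Hence $\varphi\in\Phi(A,B)$ and (7) holds. The strict inequalities persist under small changes of $\varphi$, so the parameter set of Theorem 11 has nonempty interior in $\mathbb R^A$ modulo constants. □

**Final conclusion.** For regular measures in $\mathcal M(A)$ and $\mathcal M(B)$, all the non-uniqueness in McCann's problem is accounted for by the values of the potential on $A$. When the second measure has infinite mass at infinity, the Example shows that these values no longer suffice. Uniqueness is then restored by continuity on the domain or, for one singular point, by $\sigma$-cyclic monotonicity. We have proved no existence theorem in that situation. Pairs of measures that both have infinite mass at infinity, such as two copies of Lebesgue measure, are not covered here.

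## References

[1] M. Beiglböck, 'Cyclical monotonicity and the ergodic theorem', *Ergodic Theory Dynam. Systems* **35** (2015), 710–713.

[2] Y. Brenier, 'Polar factorization and monotone rearrangement of vector-valued functions', *Comm. Pure Appl. Math.* **44** (1991), 375–417.

[3] L.A. Caffarelli and R.J. McCann, 'Free boundaries in optimal transport and Monge–Ampère obstacle problems', *Ann. of Math.* **171** (2010), 673–730.

[4] A. Daniilidis, 'Subdifferentials of convex functions and sigma-cyclic monotonicity', *Bull. Austral. Math. Soc.* **61** (2000), 269–276.

[5] M. Develin and B. Sturmfels, 'Tropical convexity', *Doc. Math.* **9** (2004), 1–27.

[6] A. Figalli and N. Gigli, 'A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions', *J. Math. Pures Appl.* **94** (2010), 107–130.

[7] K. Kuratowski, *Topology*, Vol. I (Academic Press, New York, 1966).

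[8] J.M. Mazón, J.D. Rossi and J. Toledo, 'An optimal transportation problem with a cost given by the Euclidean distance plus import/export taxes on the boundary', *Rev. Mat. Iberoam.* **30** (2014), 277–308.

[9] R.J. McCann, 'Existence and uniqueness of monotone measure-preserving maps', *Duke Math. J.* **80** (1995), 309–323.

[10] A. Reber, A. Sabourin, J. Segers and C. de Valk, 'Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation', arXiv:2605.10491 (2026).

[11] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[12] R.T. Rockafellar, 'Characterization of the subdifferentials of convex functions', *Pacific J. Math.* **17** (1966), 497–510.

[13] C. de Valk and J. Segers, 'Tails of optimal transport plans for regularly varying probability measures', arXiv:1811.12061 (2018).

[14] C. Villani, *Optimal transport: old and new* (Springer, Berlin, 2009).

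[15] L. Zajíček, 'On the points of multiplicity of monotone operators', *Comment. Math. Univ. Carolin.* **19** (1978), 179–189.
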